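# MULTIPLIER FAMILIES IN CONCAVE MAXIMIZATION: EXACT DUALITY CONDITIONS AND DIMENSION BOUNDS

Claude

*Autonomous unpublished manuscript*

Tran Quoc Chien stated two strict duality principles for families of multiplier operators satisfying conditions (C) and (C′), and asked when these conditions hold. In Section 2 we show that (C) is exactly what the first principle needs, that the second is false under (C′), and that a stronger condition (C″) is exactly what it needs. All three conditions are characterized for families that are convex cones, provided the constraint space has finite dimension $m$ and the objective space is separable. Section 3 concerns, in finite dimension, the least dimension of a closed convex cone of multipliers that needs $r$ objective directions to satisfy (C). It equals $rm-r(r-1)/2$ for smooth constraint cones when $m\ge3$ and $r\le m-1$. It is also found for $k\times k$ semidefinite constraints when $r\le k+1$, and for nowhere algebraic cones.

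## 0. INTRODUCTION

A Lagrange multiplier of a vector program is an operator from the constraint space $Z$ to the objective space $Y$, and a duality theory must decide which operators to admit. The usual choices are of two kinds. The first admits all nonnegative operators (Bitran [2]). The second fixes $e\in Y$ and admits only the *scalar family* of operators $z\mapsto\xi(z)e$ (Podinovskij, Nogin [3]; see also [4], where duality with operators is derived from duality of this kind).

Tran Quoc Chien [1] covered both by allowing any family that satisfies a factorization condition, (C) or (C′). In Remark 2.1 of that paper he left open which families do so. We know of no later treatment of this question.

In Section 2 we find the exact hypotheses of his two strict duality principles. The second principle needs a correction: it fails for the symmetric nonnegative $2\times2$ matrices. We then answer his question for convex cones of operators, with $\dim Z=m<\infty$ and $Y$ separable.

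In Section 3 we ask how many dual variables it takes to get beyond the scalar families. For second-order cone constraints ($m\ge3$) and semidefinite constraints, a closed convex cone that satisfies (C) and contains no scalar family has dimension at least $2m-1$. This bound is attained, and it is the first of a sequence of exact bounds.

The closest earlier work comes from linear algebra. Condition (C′) is an ordered version of transitivity of a space of operators [5]. The term $r(r-1)/2$ also appears in Atkinson's theorem on primitive spaces of matrices of bounded rank [6]. There a rank condition holds on a whole vector space, whereas here it is given only on the extreme rays of a cone. The chains in Section 2 follow the idea of facial reduction [7], and the eigenvector argument in Theorem 3.1 is familiar from the theory of indecomposable cones [8].

## 1. NOTATIONS AND PRELIMINARIES

As in [1], $Y$ and $Z$ are nonzero real vector spaces ordered by pointed, algebraically closed convex cones $Y_+$, $Z_+$ with nonempty cores. The cones of nonnegative functionals are $Y_+^*$ and $Z_+^*$. A functional is *positive* if it is strictly positive on $Y_+\setminus\{0\}$. A nonzero $\xi\in Z_+^*$ is *extreme* if it spans an extreme ray of $Z_+^*$. We write $e\otimes\xi$ for the operator $z\mapsto\xi(z)e$. Convex cones contain $0$.

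Fix $e_0\in\operatorname{cor}Y_+$ and put $S=\{\eta\in Y_+^*\mid\eta(e_0)=1\}$. This set is compact under pointwise convergence, it separates points, and $y\in Y_+$ iff $\eta(y)\ge0$ for all $\eta\in S$ (see [9]). We call $Y$ *separable* if it is separable in the norm $\max_{\eta\in S}|\eta(y)|$. In that case $S$ is metrizable.

Let $D$ be a convex set and let $F:D\to Y$, $G:D\to Z$ be concave. Every program

$$\text{(P)}\qquad F(x)\to\max,\qquad x\in D,\quad G(x)\in Z_+$$

is assumed to satisfy Slater's condition $G(D)\cap\operatorname{cor}Z_+\ne\emptyset$. We call $F$ *strictly concave* if $\eta\circ F$ is strictly concave for every $\eta\in S$.

A feasible $x^*$ is *weak maximal* (*Pareto maximal*) if no feasible $x$ has $F(x)-F(x^*)$ in $\operatorname{cor}Y_+$ (in $Y_+\setminus\{0\}$). It is *proper maximal* if it maximizes $\eta\circ F$ over the feasible set for some positive $\eta$.

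A nonnegative linear operator $L:Z\to Y$ is a *multiplier* at $x^*$ if

$$F(x)+LG(x)-F(x^*)\notin Y_+\setminus\{0\}\qquad\forall x\in D.\tag{1.1}$$

This is the conclusion $F(x^*)\in v_F(L)$ of the strict duality principles in [1]. Replacing $Y_+\setminus\{0\}$ by $\operatorname{cor}Y_+$ defines a *weak multiplier*.

For a family $\mathscr L$ of nonnegative operators we consider three conditions. The first two are those of [1].

**(C)** For all positive $\eta$ and all $\xi\in Z_+^*$ there is $L\in\mathscr L$ with $\eta\circ L=\xi$.

**(C′)** The same holds for all $\eta\in Y_+^*\setminus\{0\}$.

**(C″)** For all $\eta\in Y_+^*\setminus\{0\}$, $\xi\in Z_+^*$ and $z_0\in Z_+\cap\ker\xi$ there is $L\in\mathscr L$ with $\eta\circ L=\xi$ and $Lz_0=0$.

We shall use the following known results.

**Theorem 1.1.** ([1], Lemma 2.1 and the proof of Theorem 3.1.) If $x^*$ is weak maximal, there are $\eta\in Y_+^*\setminus\{0\}$ and $\xi\in Z_+^*$ such that $\xi(G(x^*))=0$ and $x^*$ maximizes $\eta\circ F+\xi\circ G$ on $D$. If $x^*$ is proper maximal, $\eta$ can be taken positive.

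**Theorem 1.2.** (Hurewicz; [10], Theorem VI 7.) A continuous map from a closed $j$-dimensional ball to $\mathbb R^i$, $i\le j$, has a fibre of topological dimension at least $j-i$.

**Theorem 1.3.** (Borsuk–Ulam, set-valued form.) A set-valued map from the $j$-sphere to $\mathbb R^j$ with compact graph and nonempty convex values has intersecting values at some pair of antipodal points.

This follows from the usual Borsuk–Ulam theorem by passing to a limit, since every neighbourhood of the graph contains the graph of a continuous map ([11], Section 1.12).

Let $\mathscr F_d$ be the space of real forms of degree $d$ in $t_1,\dots,t_k$, where $k\ge2$. Let $h_j(d)=\binom{j+d-1}{d}$ be the number of monomials of degree $d$ in $j$ variables. For spaces of functions $A$ and $W$, the span of all their products is denoted by $A\cdot W$. Each integer $r\ge1$ has a unique expansion $r=\sum_{i=j}^{k-1}\binom{a_i}{i}$ with $a_{k-1}>\dots>a_j\ge j\ge1$. Put

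$$\mu_k(r)=\sum_{i=j}^{k-1}\binom{a_i+1}{i}.$$

**Theorem 1.4.** (Macaulay [12].) If $A\subset\mathscr F_d$ has dimension $r$, then $\dim A\cdot\mathscr F_1\ge\mu_k(r)$. Equality holds when $A$ is spanned by the lexicographically first $r$ monomials.

**Theorem 1.5.** (Caviglia, Maclagan [13], with Clements, Lindström [14].) A homogeneous ideal of $\mathbb R[t_1,\dots,t_k]$ that contains two coprime forms of degree $d\ge2$ has the same Hilbert function as an ideal $(t_1^d,t_2^d)+J$, where each homogeneous component of $J$ is spanned by a lexicographically initial set of monomials.

This is the Eisenbud–Green–Harris conjecture for regular sequences of length two, a case in which it is proved.

## 2. DUALITY CONDITIONS

**Theorem 2.1.** (Exact Hypotheses.) Let $\mathscr L$ be any family of nonnegative operators.

(a) Every proper maximal solution of every program (P) has a multiplier in $\mathscr L$ iff (C) holds.

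(b) Every weak maximal solution of every program (P) has a weak multiplier in $\mathscr L$ iff (C′) holds.

(c) Every Pareto maximal solution of every program (P) with strictly concave $F$ has a multiplier in $\mathscr L$ iff (C″) holds.

Proof. For sufficiency we follow [1]. Take $\eta,\xi$ from Theorem 1.1 and $L\in\mathscr L$ with $\eta\circ L=\xi$. Then $\eta$ is nonpositive on the vector in (1.1), which settles (a) and (b). In (c) we also require $LG(x^*)=0$. The vector in (1.1) is then zero at $x=x^*$, and by strict concavity $\eta$ is negative on it for $x\ne x^*$.

For necessity, let $\eta,\xi,z_0$ be as in (C″). Put

$$D=\{(y,z)\mid\eta(y)+\xi(z)=0\},\qquad F(y,z)=y-q(y,z)e_0,\qquad G(y,z)=z+z_0,$$

where $q$ is the sum of the squared coordinates in a Hamel basis of $D$. Slater's condition holds and $F$ is strictly concave. At a feasible $x=(y,z)\ne0$ we have $\eta(F(x))=-\xi(z)-q(x)\eta(e_0)<0$. So $x^*=0$ is Pareto maximal, and it is proper maximal if $\eta$ is positive.

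Suppose that $\eta\circ L\ne\xi$. Choose $z$ with $(\eta\circ L-\xi)(z)=\eta(e_0)$. Then $x=(e_0-Lz,z)\in D$, and for small $s>0$

$$F(sx)+LG(sx)=(s-s^2q(x))e_0+Lz_0\in\operatorname{cor}Y_+.$$

Thus every weak multiplier satisfies $\eta\circ L=\xi$. A multiplier also satisfies $Lz_0=0$, by (1.1) at $x=0$. □

Theorem 2.3 of [1] asserts the conclusion of (c) under (C′). Its proof does not treat the point $x=x^*$, and the assertion is false.

**Example 2.1.** Let $Y=Z=\mathbb R^2$ with the usual order, and let $\mathscr L$ consist of the symmetric nonnegative matrices. Condition (C′) holds: diagonal matrices serve for positive $\eta$, and either row of a symmetric matrix can be prescribed. On $D=\mathbb R^2$ put

$$F(x)=(x_2-|x|^2,\ -x_1-|x|^2),\qquad G(x)=(x_1,1).$$

Here $F$ is strictly concave and Slater's condition holds. The point $0$ is Pareto maximal, because $F_2<0$ at every other feasible point. By (1.1) at $x=0$, the second column of a multiplier vanishes. A symmetric multiplier is therefore $L=\operatorname{diag}(l,0)$. But at $x=s(-1,l+1)$ both coordinates of $F+LG$ equal $s-|x|^2$, which is positive for small $s>0$. So $\mathscr L$ contains no multiplier.

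For the rest of this section, unless stated otherwise, **$Y$ is separable and $\dim Z=m<\infty$**. Every member of $Z_+^*$ is then a finite sum of extreme functionals.

Let $\xi$ be extreme. Given a well-ordered sequence $(L_\alpha)_{\alpha<\tau}$ of nonnegative operators, put

$$\Phi_\alpha=\{\eta\in Y_+^*\mid\eta\circ L_\beta=0\ \ \forall\beta<\alpha\}.$$

The sequence is a *$\xi$-chain* of length $\tau$ if $\Phi_\tau=\{0\}$ and $\eta\circ L_\alpha\in\mathbb R_+\xi$ for all $\alpha<\tau$ and $\eta\in\Phi_\alpha$. For $Y_+=\mathbb R^n_+$ this means that every row is nonzero in some $L_\alpha$, and is a multiple of $\xi$ the first time this happens.

**Lemma 2.1.** Let $\Phi\subset Y_+^*$ be a nonzero convex cone, closed under pointwise convergence. There is $\eta_\Phi\in\Phi\cap S$ such that, for every extreme $\xi$ and nonnegative $L$,

$$\eta_\Phi\circ L=\xi\quad\Longrightarrow\quad\eta\circ L\in\mathbb R_+\xi\quad\forall\eta\in\Phi.$$

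If $\Phi=Y_+^*$, then $\eta_\Phi$ is positive, and the right-hand side means that $L=e\otimes\xi$ with $e\in Y_+$.

Proof. Take a dense sequence $(\eta_j)_{j\ge1}$ in $\Phi\cap S$ and put $\eta_\Phi=\sum2^{-j}\eta_j$. If $\eta_\Phi\circ L=\xi$, extremality gives $\eta_j\circ L\in\mathbb R_+\xi$ for all $j$, and density gives the implication. The last assertions hold because $S$ separates points. In particular, $L$ then vanishes on $\ker\xi$. □

**Theorem 2.2.** (Criteria.) Let $\mathscr L$ be a convex cone of nonnegative operators.

(a) (C) holds iff for every extreme $\xi$ there is $e\in Y_+\setminus\{0\}$ with $e\otimes\xi\in\mathscr L$.

(b) (C′) holds iff $\mathscr L$ contains a $\xi$-chain for every extreme $\xi$. The chain can be taken countable, and of length at most $\dim Y$ when this is finite.

(c) (C″) holds iff for every extreme $\xi$ there is a $\xi$-chain in $\mathscr L$ whose members vanish on $Z_+\cap\ker\xi$. When all extreme rays of $Z_+^*$ are exposed, this holds iff for every extreme $\xi$ there is $e\in\operatorname{cor}Y_+$ with $e\otimes\xi\in\mathscr L$.

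Proof. Since $\mathscr L$ is a convex cone, each condition need only be checked for extreme $\xi$. For (C″), note that if $\xi(z_0)=0$, then every extreme summand of $\xi$ vanishes at $z_0$.

(a) Sufficiency follows by taking $L=e\otimes\xi/\eta(e)$. Necessity is Lemma 2.1 with $\Phi=Y_+^*$.

(b) Given a chain and $\eta\ne0$, let $\alpha$ be least with $\eta\circ L_\alpha\ne0$. Then $\eta\in\Phi_\alpha$, so $\eta\circ L_\alpha$ is a positive multiple of $\xi$.

Conversely, assume (C′). As long as $\Phi_\alpha\ne\{0\}$, choose $L_\alpha\in\mathscr L$ with $\eta_{\Phi_\alpha}\circ L_\alpha=\xi$. Lemma 2.1 gives the chain property, and $\Phi_{\alpha+1}\ne\Phi_\alpha$. A strictly decreasing well-ordered sequence of closed subsets of the compact metrizable space $S$ is countable. If $\dim Y<\infty$, each step lowers $\dim\Phi_\alpha$.

(c) Sufficiency is proved as in (b). For necessity, take $z_0$ in the relative interior of $Z_+\cap\ker\xi$ and choose the operators in (b) with $L_\alpha z_0=0$. Being nonnegative, they vanish on all of $Z_+\cap\ker\xi$.

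Now suppose that $z_0\in Z_+$ exposes the ray of $\xi$. If $L$ is nonnegative and $Lz_0=0$, then $\eta\circ L\in\mathbb R_+\xi$ for all $\eta\in S$, so $L=e\otimes\xi$. Hence (C″) gives, for each $\eta\in S$, an $e\in Y_+$ with $e\otimes\xi\in\mathscr L$ and $\eta(e)>0$. By compactness a finite sum of such vectors is strictly positive on $S$, and so lies in $\operatorname{cor}Y_+$. Conversely, for $e\in\operatorname{cor}Y_+$ the operator $e\otimes\xi$ is a chain of length one of the required kind. □

The bounds on the length in (b) cannot be lowered.

**Theorem 2.3.** (Long Chains.) Let $Z_+=\mathbb R^2_+$, with coordinate functionals $\xi_1,\xi_2$. For $Y_+=\mathbb R^n_+$, some polyhedral cone satisfies (C′) and has no $\xi_1$-chain shorter than $n$. For the space $Y=c$ of convergent sequences and any countable ordinal $\tau$, some closed convex cone satisfies (C′) and has no $\xi_1$-chain shorter than $\tau$.

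Proof. Write $Y=C(I)$, where $I=\{1,\dots,n\}$ or $I=\mathbb N\cup\{\infty\}$. Let $\prec$ be a well-order of $I$. In the second case take it of type at least $\tau$, with $\infty$ last. Put

$$\mathscr L=\{f\otimes\xi_1+g\otimes\xi_2\mid f,g\in Y_+,\ \ g(i)\ge2^{-i}f(j)\text{ whenever }i\prec j\}.$$

This cone contains $1\otimes\xi_2$. A nonzero $\eta\in Y_+^*$ is a summable weight on $I$. Let $j$ be the $\prec$-least point of positive weight. Put $g(i)=2^{-i}$ for $i\prec j$ and $g=0$ elsewhere. Let $f$ be the indicator of $\{j\}$, or $f=1$ if $j=\infty$. The resulting $L$ lies in $\mathscr L$, and $\eta\circ L$ is a positive multiple of $\xi_1$. So (C′) holds.

In any $\xi_1$-chain, $\Phi_\alpha$ consists of the weights carried by some set $I_\alpha\subset I$. The chain property forces $g_\alpha=0$ on $I_\alpha$. Hence $f_\alpha$ vanishes on $I_\alpha$, except possibly at its least point. The points of $I$ are therefore removed one at a time, in the order $\prec$. □

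**Remark 2.1.** For orthants in $\mathbb R^n$ and $\mathbb R^m$ and a polyhedral cone $\mathscr L$, the proof of Theorem 2.2 decides (C′) by at most $nm$ linear programs. Each of (C) and (C″) takes $m$ linear programs.

**Remark 2.2.** For arbitrary families no instance of (C) or (C′) with $\xi\ne0$ follows from the others. Indeed, fix nonzero $\eta_1\in Y_+^*$ and $\xi_1\in Z_+^*$, and take all nonnegative $L$ with $\eta_1\circ L\ne\xi_1$. This family contains some $e\otimes\xi/\eta(e)$ with $e\in\operatorname{cor}Y_+$, unless $(\eta,\xi)$ is a multiple of $(\eta_1,\xi_1)$.

## 3. DIMENSION BOUNDS

Now let **$\dim Y=n$ and $\dim Z=m$ be finite**. An *admissible cone* is a closed convex cone $\mathscr L$ of nonnegative operators satisfying (C). Its dimension is that of $V=\mathscr L-\mathscr L$.

The *width* $w(\mathscr L)$ is the least dimension of a subspace $U\subset Y$ such that the members of $\mathscr L$ with range in $U$ still satisfy (C). Width one means that $\mathscr L$ contains a scalar family $e\otimes Z_+^*$ with $e\ne0$. For $1\le r\le n$ put

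$$\Delta(r)=\inf\{\dim\mathscr L\mid\mathscr L\text{ admissible},\ w(\mathscr L)\ge r\}.$$

Fix $u\in\operatorname{int}Z_+$ and a positive $\eta_0$. Let $\Xi$ be the set of extreme points of $\Sigma=\{\xi\in Z_+^*\mid\xi(u)=1\}$. We regard $Z$ as a space of functions on $\Xi$. For admissible $\mathscr L$ and $\xi\in\Xi$ put

$$E(\xi)=\{e\in Y_+\mid\eta_0(e)=1,\ e\otimes\xi\in\mathscr L\}.$$

These convex sets lie in one compact set, and the graph of $E$ is closed in $\Xi\times Y$. By Theorem 2.2(a) they are nonempty, and $w(\mathscr L)$ is the least dimension of a subspace meeting all of them. By compactness, for a subspace $U$,

$$U\cap E(\xi)\ne\emptyset\text{ for a dense set of }\xi\in\Xi\quad\Longrightarrow\quad\dim U\ge w(\mathscr L).\tag{3.1}$$

If $e$ and $\theta$ are maps from one set to $Y$ and $Z^*$, and $A$ and $W$ are the spans of their coordinate functions, then

$$\dim\operatorname{span}\{e(t)\otimes\theta(t)\}=\dim A\cdot W,\tag{3.2}$$

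because $A\cdot W$ is spanned by the matrix entries of $e\otimes\theta$.

The next lemma supplies the extremal examples. In particular, the values in Theorems 3.2–3.4 are attained by cones satisfying (C″), so they do not change if (C′) or (C″) is also required of $\mathscr L$.

**Lemma 3.1.** Let $O$ be dense in $\Xi$. Let $A$ be an $r$-dimensional space of bounded continuous functions on $O$ that contains the constants, with $r\le n$. Then some admissible cone satisfies (C″), has width $r$, and has dimension $\dim A\cdot Z$.

Proof. Take a basis $1,a_2,\dots,a_r$ of $A$ and independent vectors $e_0,y_2,\dots,y_r$. If the $y_i$ are small, $e=e_0+\sum a_iy_i$ takes values in a compact subset of $\operatorname{int}Y_+$. Let $\Gamma$ be the closure of the graph of $e$ in $\Sigma\times Y$. Let $\mathscr L$ be the convex cone generated by the operators $y\otimes\xi$ with $(\xi,y)\in\Gamma$.

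These generators form a compact set on which $L\mapsto\eta_0(Lu)$ is positive, so $\mathscr L$ is closed. Every $\xi\in\Xi$ occurs in $\Gamma$, so (C″) holds. The dimension is given by (3.2).

Suppose that $\xi\in O$ and that $y\otimes\xi$ is a positive combination of generators $y^j\otimes\xi^j$. Applying $\eta_0$ and using extremality gives $\xi^j=\xi$. By continuity $y^j=e(\xi)$, so $y$ is a multiple of $e(\xi)$. The width is therefore $\dim\operatorname{span}e(O)=r$. □

**Theorem 3.1.** (Smallest Cones.) An admissible cone has dimension at least $m$. If its dimension is $m$, then $\mathscr L=\sum_ie_i\otimes M_i$ for a decomposition of $Z_+^*$ into a sum of cones $M_i$ with independent spans. In particular, if $Z_+^*$ is indecomposable, $\mathscr L$ is then a scalar family.

Proof. The map $L\mapsto\eta_0\circ L$ sends $\mathscr L$ onto $Z_+^*$, so $\dim V\ge m$. If $\dim V=m$, this map is injective on $V$. Then each $E(\xi)$ is a single point $e(\xi)$, and the operators $e(\xi)\otimes\xi$ generate $\mathscr L$.

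For $f\in Y^*$, the rule $\eta_0\circ L\mapsto f\circ L$ defines an operator on $Z^*$. Each $\xi\in\Xi$ is an eigenvector of it, with eigenvalue $f(e(\xi))$. Distinct joint eigenspaces are independent, so grouping the $\xi$ by the value of $e(\xi)$ gives the decomposition. □

The cone $Z_+$ is *smooth* if it has only one supporting hyperplane at each nonzero boundary point. The second-order cone is an example.

Let $Z_+$ be smooth and $m\ge3$. A relative boundary point of $\Sigma$ vanishes at some nonzero $z\in Z_+$, and it is the only point of $\Sigma$ that does so. Hence $\Xi$ is the whole relative boundary of $\Sigma$, a topological $(m-2)$-sphere. A $j$-dimensional subspace of $Z^*$ meets $\Xi$ in a $(j-2)$-sphere if it meets the relative interior of $\Sigma$, and in at most one point otherwise. So a set $T\subset\Xi$ of topological dimension $\delta\ge1$ satisfies

$$\dim\operatorname{span}T\ge\delta+2.\tag{3.3}$$

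Let $V$ be any space of operators from $Z$ to a finite-dimensional space $Y'$. A *section* of $V$ is a continuous map $e$ from an open subset of $\Xi$ to $Y'$ such that $e(\xi)\otimes\xi\in V$ throughout. For $y\ne0$ put $V_y=\{\xi\in Z^*\mid y\otimes\xi\in V\}$. If $\pi_y:Y'\to Y'/\mathbb Ry$ is the quotient map, then

$$\dim V=\dim V_y+\dim(\pi_y\circ V).\tag{3.4}$$

Put $\varphi(r)=rm-r(r-1)/2$, so that $\varphi(r)-\varphi(r-1)=m-r+1$.

**Lemma 3.2.** Let $Z_+$ be smooth, $m\ge3$ and $0\le r\le m-2$. If the values of all sections of $V$ span a space of dimension at least $r$, then $\dim V\ge\varphi(r)$.

Proof. We use induction, the case $r=0$ being trivial. Composition with a linear map sends sections to sections and does not increase $\dim V$. We may therefore assume that $\dim Y'=r$ and that the values of sections span $Y'$.

Choose a section $e$, a functional $f$, and a closed $(m-2)$-dimensional topological ball in the domain of $e$ on which $f\circ e$ does not vanish. On this ball $e/(f\circ e)$ takes values in an affine space of dimension $r-1$. By Theorem 1.2 it has a constant value $y\ne0$ on a set $T$ of dimension at least $m-r-1\ge1$.

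Since $T\subset V_y$, (3.3) gives $\dim V_y\ge m-r+1$. The values of sections of $\pi_y\circ V$ span $Y'/\mathbb Ry$. Now (3.4) and the induction hypothesis complete the proof. □

**Theorem 3.2.** (Smooth Cones.) If $Z_+$ is smooth, $m\ge3$ and $1\le r\le\min(n,m-1)$, then

$$\Delta(r)=rm-\frac{r(r-1)}2.$$

Proof. Take a basis $u=u_1,\dots,u_m$ of $Z$ and apply Lemma 3.1 to $A=\operatorname{span}\{u_1,\dots,u_r\}$. The space $A\cdot Z$ is spanned by the $\varphi(r)$ products $u_iu_j$ with $i\le r$ and $i\le j$. So $\Delta(r)\le\varphi(r)$.

Let $\mathscr L$ be admissible of width at least $r$. The space $K(\xi)=\{y\mid y\otimes\xi\in V\}$ is the kernel of a matrix depending linearly on $\xi$. Its dimension is upper semicontinuous, hence locally constant on a dense open set $O\subset\Xi$. On $O$ the orthogonal projection onto $K(\xi)$ is continuous. Thus every vector of $K(\xi)$, $\xi\in O$, is a value of a section.

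Let $U$ be the span of these vectors. Since $E(\xi)\subset K(\xi)$, (3.1) gives $\dim U\ge r$. For $r\le m-2$, Lemma 3.2 finishes the proof.

Let $r=m-1$. Since $\eta_0$ does not vanish on $U$, there is a linear map $\pi=(\eta_0,g):Y\to\mathbb R\times\mathbb R^{m-2}$ with $\pi(U)=\mathbb R^{m-1}$. Put $V'=\pi\circ V$. Theorem 1.3, applied to $\xi\mapsto g(E(\xi))$, gives distinct $\xi,\xi'\in\Xi$ and a point $b\in g(E(\xi))\cap g(E(\xi'))$.

For $y=(1,b)$, the space $V'_y$ contains the independent functionals $\xi$ and $\xi'$. The values of sections of $\pi_y\circ V'$ span a space of dimension $m-2$. By (3.4) and Lemma 3.2,

$$\dim V\ge\dim V'\ge2+\varphi(m-2)=\varphi(m-1).\qquad\square$$

For the remaining cones we use polynomial sections.

**Lemma 3.3.** Let $\theta:\mathbb R^k\to Z^*$, $k\ge2$, be a homogeneous polynomial map, and let $W$ be the span of its coordinates. Let $T\subset\mathbb R^k$ satisfy $\theta(T)=\Xi$. Suppose that $\{\theta(t)\mid t\in T,\ g(t)\ne0\}$ is dense in $\Xi$ for every nonzero form $g$.

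Then for every admissible $\mathscr L$ there are a degree $d$ and a space $A\subset\mathscr F_d$ without a common factor such that

$$\dim A\ge w(\mathscr L),\qquad\dim A\cdot W\le\dim\mathscr L.$$

If $w(\mathscr L)\ge2$ and $\theta(t)$ is extreme for every $t\ne0$, one can take $d\ge2$.

Proof. The condition $y\otimes\theta(t)\in V$ is a linear system $M(t)y=0$ whose coefficients are forms of one degree. Its solution space over $\mathbb R(t)$ has a basis $e^1,\dots,e^s$ of homogeneous polynomial vectors. Off the zero set of a nonzero form $g$, a product of two minors, the vectors $e^j(t)$ are a basis of the real solution space. Let $U$ be the span of the coefficient vectors of all the $e^j$. By (3.1), $\dim U\ge w(\mathscr L)$.

Let $a,b$ be independent homogeneous solutions of degrees $\alpha,\beta$, and put

$$c=t_1^{\beta+2}a+t_2^{\alpha+2}b.$$

The two summands share no monomial, so the coefficient vectors of $c$ are those of $a$ together with those of $b$. Choose a minor $\rho=a_ib_j-a_jb_i\ne0$. A common factor of the coordinates of $c$ divides both $t_1^{\beta+2}\rho$ and $t_2^{\alpha+2}\rho$, hence divides $\rho$. Since $\deg\rho=\deg c-2$, removing the common factor leaves degree at least two.

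Merging $s-1$ times in this way gives a single solution whose coefficient vectors span $U$. Divide it by the greatest common factor of its coordinates. Call the result $e$, its degree $d$, and the span of its coordinates $A$. Then $\dim A=\dim U$. Also $e(t)\otimes\theta(t)\in V$ for all $t$, so (3.2) gives the second inequality.

It remains to prove the last assertion. We have $d\ge2$ if $s\ge2$, and $d\ne0$ because $\dim A\ge2$. Suppose that $s=d=1$. For $t\ne0$ with $g(t)\ne0$, the solution space $\mathbb Re(t)$ meets $Y_+\setminus\{0\}$ by Theorem 2.2(a). By continuity, the range of the linear map $e$ lies in $Y_+\cup(-Y_+)$. But this range has dimension at least two, so it contains a nonzero vector annihilated by $\eta_0$. This is a contradiction. □

**Theorem 3.3.** (Semidefinite and Polynomial Constraints.) Let $k\ge2$, let $p\ge2$ be even, and let $Z=\mathscr F_p$ be ordered by the cone of nonnegative forms, so that $m=h_k(p)$. If $n\ge2$, then

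$$\Delta(2)=2m-h_k(p-2).$$

If $3\le r\le\min(n,k+1)$, then

$$\Delta(r)=h_k(p+1)-h_{k-r+1}(p+1)+h_{k-1}(p).\tag{3.5}$$

In particular, for real positive semidefinite $k\times k$ matrices ($p=2$) these values are

$$2m-1\qquad\text{and}\qquad\binom{k+2}3-\binom{k-r+3}3+\binom k2.$$

Proof. Let $u=|t|^p$, let $\theta(t)$ be evaluation at $t$, and let $T$ be the unit sphere. By the bipolar theorem $\Sigma=\operatorname{conv}\theta(T)$. The orthogonal group acts transitively on $\theta(T)$, so $\Xi=\theta(T)$, a copy of real projective space. Lemma 3.3 applies with $W=\mathscr F_p$.

Let $w(\mathscr L)\ge r\ge2$, and take $A\subset\mathscr F_d$ with $d\ge2$ from that lemma. It contains two coprime forms $f,g$: choose any $f\ne0$, and choose $g$ outside the finitely many proper subspaces of forms divisible by an irreducible factor of $f$. Since $f\mathscr F_p\cap g\mathscr F_p=fg\,\mathscr F_{p-d}$, which is zero if $d>p$, we obtain

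$$\dim\mathscr L\ge2m-h_k(p-2).$$

Now let $3\le r\le k+1$. Shrink $A$ to dimension $r$, keeping $f$ and $g$, and apply Theorem 1.5 to the ideal generated by $A$. As $r\ge3$, the component $J_d$ is nonzero and so contains $t_1^d$. It follows that $\dim J_d\ge r-1$, so $J_d$ contains $t_1^{d-1}t_i$ for all $i\le r-1$. In degree $d+p$ the ideal $(t_1^d,t_2^d)+J$ therefore contains:

- $t_1^{d-1}$ times each monomial of degree $p+1$ involving one of $t_1,\dots,t_{r-1}$;
- $t_2^d$ times each monomial of degree $p$ in $t_2,\dots,t_k$.

These two sets are disjoint because $d\ge2$. Their total size is the right-hand side of (3.5), which is thus at most $\dim A\cdot\mathscr F_p\le\dim\mathscr L$.

For the upper bounds we use Lemma 3.1. For $r=2$, take the span of $1$ and $t_1^2/|t|^2$. The resulting dimension is

$$\dim(|t|^2\mathscr F_p+t_1^2\mathscr F_p)=2m-h_k(p-2).$$

For $r\ge3$, put $q=t_1^2+\dots+t_{r-1}^2$. On the dense set where $q\ne0$, take the span of the $r$ independent bounded functions $1$ and $t_1t_i/q$, $i\le r-1$. The resulting dimension is that of

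$$t_1(t_1\mathscr F_p+\dots+t_{r-1}\mathscr F_p)+q\mathscr F_p.$$

The first summand has dimension $h_k(p+1)-h_{k-r+1}(p+1)$ and contains $qt_1\mathscr F_{p-1}$. So the second adds at most $h_{k-1}(p)$. □

Call $Z_+$ *nowhere algebraic* if no nonzero form on $Z^*$ vanishes on a nonempty relatively open subset of $\Xi$. The exponential cone is an example. In suitable coordinates, the extreme rays of its dual are those through $(s,1,\exp s)$, $s\in\mathbb R$, and their two limits.

**Theorem 3.4.** (Nowhere Algebraic Cones.) If $Z_+$ is nowhere algebraic and $m\ge3$, then $\Delta(r)=\mu_m(r)$ for all $1\le r\le n$.

Proof. Choose coordinates $t_1,\dots,t_m$ on $Z^*$ with $t_1(\xi)=\xi(u)$. Lemma 3.3 applies with $\theta$ the identity, $T=\Xi$ and $W=\mathscr F_1$. Theorem 1.4, applied to an $r$-dimensional subspace of $A$, gives $\Delta(r)\ge\mu_m(r)$.

For large $d$, take the lexicographically first $r$ monomials of degree $d$. They are independent on $\Xi$, and the first of them equals $1$ there. Lemma 3.1 and the equality case of Theorem 1.4 give the reverse inequality. □

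**Remark 3.1.** Let $Z_+$ be smooth with $m\ge3$, or semidefinite with $k\ge2$. A closed convex cone that satisfies (C′) and has dimension below $2m-1$ contains a scalar family $e\otimes Z_+^*$, by Theorems 3.2 and 3.3. Moreover $e\in\operatorname{int}Y_+$. Otherwise some $\eta\in S$ vanishes at $e$, and the surjection $L\mapsto\eta\circ L$ from $V$ to $Z^*$ has a kernel of dimension at least $m$. So below dimension $2m-1$, every such cone contains a family of the type used in [3].

**Remark 3.2.** The hypotheses of Theorem 3.2 cannot be dropped.

- For $Z_+=\mathbb R^m_+$, Lemma 3.1 gives width $\min(n,m)$ in dimension $m$.
- For the second-order cone and $r=m\le n$, the choice $A=Z$ gives dimension at most $\varphi(m)-1$, because $\Xi$ lies on a quadric.
- If closedness is omitted, take independent $e_1,e_2\in\operatorname{int}Y_+$ and $\xi_0\in\Xi$. The convex cone generated by $e_2\otimes\xi_0$ and all $e_1\otimes\xi$ with $\xi\in\Xi\setminus\{\xi_0\}$ has width two and dimension $m+1$.

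We have not determined $\Delta(r)$ for second-order cones with $r\ge m$, or for semidefinite cones with $r>k+1$.
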